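# On the Highest Order of a Convex Combination of Local Polynomial Regressions

Claude

*Autonomous unpublished manuscript*

## Abstract

Local fits of low degree are simple to compute, and averaging several of them can reduce bias. Choi and Hall (1998) obtained bias of order $h^4$ from a convex combination of three local linear estimators, and Mun and Kim (2006) sought the same from local constant ones. We determine how far this idea can go. The weights and kernels are fixed in advance, the kernels are arbitrary bounded nonnegative functions of compact support, and the regression function and the positive design density are smooth but unknown.

At an interior point the highest order is two for local constant fits, four for local linear fits of one covariate, and unbounded in every other case. With two or more covariates, a finite convex combination of least squares planes can reproduce the $h^{p'+1}$ bias term of a local polynomial estimator of any degree $p'$, with arbitrarily close asymptotic variance. This is an existence result, and the windows it uses are unions of balls. With one covariate, under conditions on the kernel shapes and the smallest bandwidth, no nonrandom convex combination of local linear fits improves on the worst-case mean squared error rate $n^{-8/9}$ of Choi and Hall, however its terms vary with $n$.

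*Keywords*: Bias reduction; Convex combination; Local polynomial regression; Saturation; Skewing.

## 1. Introduction

Local polynomial regression estimates a regression function $m$ at a point $x$ by fitting a polynomial of degree $p$ to the observations within a distance of order $h$. Its theory can be found in Ruppert and Wand (1994) and Fan and Gijbels (1996). Raising $p$ lowers the bias, but the matrix to be inverted grows, and near-singularity is already a problem at low degrees (Seifert and Gasser, 1996). It is natural to ask whether the accuracy of a high degree can be obtained by averaging fits of a low degree.

Choi and Hall (1998) fitted lines slightly to the left and right of $x$ and evaluated them at $x$. A convex combination of these skewed fits and the usual one has bias of order $h^4$, with weights that do not depend on the design. Cheng, Choi, Fan and Hall (2000) carried the method over to density estimation. He and Huang (2009) obtained order $h^4$ by averaging over all centres, and Huang and Chan (2014) obtained $h^{2p+2}$ in the same way for small $p$. Mun and Kim (2006) proposed to start from local constant fits instead.

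If negative weights are allowed, the generalized jackknife gives higher orders for smooth designs; see Schucany and Sommers (1977), Cheng, Huang, Liu and Peng (2018) and Cattaneo, Klusowski and Underwood (2025). Averaging is more restrictive. An average of local constant fits is a positive operator, and such operators stop at order two (Korovkin, 1960). Purely random forests are an example (Arlot and Genuer, 2014; Mourtada, Gaïffas and Scornet, 2020). For $p\ge1$, the highest order that we have found in the literature for fixed convex weights is $2p+2$, and we know of no upper bound. The evidence suggests that averaging can double the order and do no more.

We show that this is true only when the local model has one or two parameters. In that case the known constructions are optimal, for any number of terms and any kernels. With three or more parameters there is no limit at interior points. Convex combinations then attain the minimax rate for every smoothness $\beta>p+1$, provided that the logarithm of the design density has smoothness $\beta-p-1$. With two or more covariates the same holds at boundary points satisfying a cone condition.

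Section 2 describes the ideas informally. Section 3 defines the estimators and states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Basic Concepts and Approaches

A skewed fit is an ordinary local fit whose kernel is not centred at the origin. We therefore allow each term of a combination its own kernel, which absorbs its shift, relative bandwidth and shape.

The bias of a fit has an expansion in the derivatives of $m$ and of the design density $f$. Since both functions are unknown, a combination has high order only if the coefficients of this expansion cancel one by one. This requires the origin to lie in the convex hull of the coefficient vectors. The possible obstruction is a linear combination of coefficients that has the same sign for every kernel.

For local constant fits, the second moment of the kernel is such an obstruction. For lines in one variable we find one among the fourth order terms that involve $f$. It is identity (4) below.

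With more parameters the situation changes. A weighted least squares fit is an average of interpolating polynomials (Ben-Tal and Teboulle, 1990), so it is natural to examine fits that nearly interpolate. Take the plane that interpolates $m$ at $(-1,1)$, $(1,1)$ and $(0,1+\delta)$. If $\bar m$ is the mean of the first two values, the height of this plane at the origin is

$$\bar m+\{\bar m-m(0,1+\delta)\}/\delta .$$

Given the positive weight $|\delta|$, it contributes approximately half a second difference of $m$, with a sign that we may choose. Positive weights can thus imitate negative ones. The main task is to show that all the design terms can be cancelled exactly at the same time. We do this by placing heavy weight on all but one of the points needed for interpolation. What remains is a local constant fit, whose design terms are joint cumulants.

## 3. Estimators and Properties

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has density $f$ with support $\mathcal X$. Put $m(x)=E(Y\mid X=x)$ and assume $\mathrm{Var}(Y\mid X)=\sigma^2\in(0,\infty)$.

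Let $\mathcal P$ be the space of polynomials of degree at most $p$, and let $D=\binom{p+d}{d}$ be its dimension. Let $v(u)$ be the vector of its monomials, ordered so that $v(0)=e_1$. A *kernel* is any bounded nonnegative measurable function with compact support and positive integral.

With $U_i=(X_i-x)/h$, the local fit $\hat m_K(x)$ is the value at $0$ of the $P\in\mathcal P$ that minimizes

$$\sum_{i=1}^n\{Y_i-P(U_i)\}^2K(U_i).$$

As a safeguard, we set $\hat m_K(x)=0$ if the smallest eigenvalue of $\hat S_K=(nh^d)^{-1}\sum_iK(U_i)v(U_i)v(U_i)^\top$ is below $1/n$. A *convex combination* is an estimator

$$\tilde m(x)=\sum_{j=1}^N\pi_j\hat m_{K_j}(x),\qquad \pi_j\ge0,\quad\sum_j\pi_j=1. \tag{1}$$

Except in Theorem 4, the weights and kernels depend neither on $n$ nor on the data. We assume that $x+h\,\mathrm{supp}K_j\subset\mathcal X$ for small $h$.

Let $\mu$ be a finite positive measure of compact support for which $S_\mu=\int vv^\top d\mu$ is nonsingular. The least squares polynomial of a function $g$ under $\mu$ takes the value

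$$L_\mu(g)=e_1^\top S_\mu^{-1}\int vg\,d\mu$$

at the origin. We identify $K$ with the measure $K(u)du$. Then $L_K(g)=\int W_Kg$, where $W_K=K\,e_1^\top S_K^{-1}v$ is the equivalent kernel.

An *index* is a pair $\iota=(\alpha,\Gamma)$. Here $\alpha$ is a multi-index with $|\alpha|>p$, and $\Gamma=(\gamma_1,\dots,\gamma_k)$ is an unordered list of nonzero multi-indices, possibly empty. Put $|\iota|=|\alpha|+\sum_i|\gamma_i|$, and let $\Gamma!$ be the product of the factorials of the multiplicities in $\Gamma$. The *bias coefficients* are

$$B_\iota(\mu)=\frac{\partial^k}{\partial z_1\cdots\partial z_k}\,L_{\exp(\sum_iz_iu^{\gamma_i})\mu}(u^\alpha)\Big|_{z=0}.$$

For the combination (1), write $\bar B_\iota=\sum_j\pi_jB_\iota(K_j)$ and $\bar W=\sum_j\pi_jW_{K_j}$.

A function $g$ is *$s$-smooth at $x$*, with constant $C$, if there are coefficients $|g_\alpha|\le C$ such that

$$\Big|g(x+y)-\sum_{|\alpha|<s}g_\alpha y^\alpha\Big|\le C|y|^s\qquad(x+y\in\mathcal X,\ |y|\le1/C).$$

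The following expansion is of a standard kind. Bias and variance are conditional on $X_1,\dots,X_n$.

**Lemma 1.** Let $\beta>p+1$. Assume that $m$ is $\beta$-smooth and $\phi=\log f$ is $(\beta-p-1)$-smooth at $x$, that $h\to0$, and that $nh^d/\log n\to\infty$. Then

$$\mathrm{Bias}(\tilde m(x))=\sum_{|\iota|<\beta}\bar B_\iota\,\frac{m_\alpha\phi_{\gamma_1}\cdots\phi_{\gamma_k}}{\Gamma!}\,h^{|\iota|}+O(h^\beta)+O_p\{h^{p+1}(nh^d)^{-1/2}\}, \tag{2}$$

$$\mathrm{Var}(\tilde m(x))=\frac{\sigma^2}{nh^df(x)}\Big\{\int\bar W^2+o_p(1)\Big\}. \tag{3}$$

If $\bar B_\iota=0$ for all $|\iota|<\beta$, the unconditional mean squared error is $O\{h^{2\beta}+(nh^d)^{-1}\}$, uniformly over $m$ and $f$ with given smoothness constants.

The *order* of a combination is the smallest $|\iota|$ with $\bar B_\iota\ne0$. Different indices multiply different monomials in (2). So the order is at least $r$ exactly when the nonrandom part of the bias is $O(h^r)$ for all smooth $m$ and all smooth positive $f$.

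**Theorem 1.** (Choi and Hall, 1998) Let $d=p=1$, and let $K$ be a symmetric kernel with integral one and second moment $\kappa_2$. For $\lambda>0$ put $l^2=(1+2\lambda)\kappa_2/(2\lambda)$. The combination of $K(\cdot+l)$, $K$ and $K(\cdot-l)$ with weights proportional to $\lambda,1,\lambda$ has order at least four.

Indeed $B_{2,\emptyset}(K(\cdot-t))=\kappa_2-t^2$, and the coefficients with $|\iota|=3$ cancel by reflection. Our first result gives the highest order in every degree and dimension.

**Theorem 2.** (Highest order) The highest order of a convex combination (1) is as follows. In the last column the kernels are required to vanish outside the half-space $\{u_1>0\}$.

| Local model | Interior point | Boundary point |
|---|---|---|
| $p=0$, any $d$ | 2 | 1 |
| $p=1$, $d=1$ | 4 | 2 |
| $p\ge2$, $d=1$ | unbounded | $p+1$ |
| $p\ge1$, $d\ge2$ | unbounded | unbounded |

The entry 4 comes from an identity. Let $d=p=1$, let $\mu$ be a probability measure with moments $s_k$, and let $R_2$ be the residual of $u^2$ from its least squares line under $\mu$. Then

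$$B_{2,(2)}(\mu)-B_{3,(1)}(\mu)=\frac{s_2}{s_2-s_1^2}\int R_2^2\,d\mu. \tag{4}$$

Both indices have $|\iota|=4$, and the right side is positive for every kernel.

The unbounded entries follow from a stronger statement, which also controls the variance. Let $\mathcal K(\Omega)$ be the set of indicator functions of finite unions of disjoint closed balls in $\Omega$. A fit with such a kernel is an unweighted least squares fit on a fixed region.

**Theorem 3.** (Bias and variance when $D\ge3$) Assume that either

(a) $d\ge2$, $p\ge1$ and $\Omega$ is any nonempty connected open set, or

(b) $d=1$, $p\ge2$ and $\Omega=\mathbb R$.

Fix an integer $r>p$ and consider convex combinations with kernels in $\mathcal K(\Omega)$.

(i) The vector $(\bar B_\iota)_{|\iota|\le r}$ can be given any prescribed value.

(ii) Let $W\in L^2$ vanish outside a bounded subset of $\Omega$ and satisfy $\int WP=P(0)$ for all $P\in\mathcal P$. In case (b), assume also that

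$$\int_0^suW(u)\,du\ge0\quad\text{for all real }s. \tag{5}$$

Then for every $\varepsilon>0$ there is a combination with $\|\bar W-W\|_2<\varepsilon$ such that, for all $|\iota|\le r$,

$$\bar B_{\alpha,\emptyset}=\int u^\alpha W(u)\,du,\qquad\bar B_{\alpha,\Gamma}=0\quad(\Gamma\ne\emptyset). \tag{6}$$

By (6), the bias expansion contains no design terms up to order $h^r$.

**Corollary.** Let $D\ge3$ and let $x$ be an interior point of $\mathcal X$. When $d\ge2$, we also allow $x$ to be the vertex of an open convex cone that lies in $\mathcal X$ near $x$.

(i) For each $\beta>p+1$ there is a fixed convex combination such that, with $h=n^{-1/(2\beta+d)}$,

$$E\{\tilde m(x)-m(x)\}^2=O(n^{-2\beta/(2\beta+d)})$$

uniformly over $\beta$-smooth $m$ and $(\beta-p-1)$-smooth $\log f$ with given constants.

(ii) Take a local polynomial estimator of any degree $p'>p$ with kernel $K$. When $d\ge2$, $K$ is arbitrary, but must vanish outside the cone if $x$ is a boundary point. When $d=1$, let $K(u)=(1-u^2)^a$ on $[-1,1]$ with $a\ge0$. For every $\varepsilon>0$ there is a convex combination of degree $p$ fits, of order at least $p'+1$, with the following properties for smooth $m$ and smooth positive $f$. It has the same $h^{p'+1}$ bias term as this estimator, and its asymptotic variance differs by a relative amount less than $\varepsilon$.

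The rate in (i) is the minimax rate of Stone (1980).

For $d=p=1$, one might hope to get past order four by letting the number of terms, their weights, their shifts and their bandwidths change with $n$. The next theorem rules this out for kernels whose shapes do not degenerate.

**Theorem 4.** (Optimality of the Choi–Hall rate) Let $d=p=1$ and fix $\eta\in(0,1)$. For each $n$, let $\tilde m(0)$ be a convex combination of the values at $0$ of any finite number of weighted least squares lines, with weight functions $G_j((X_i-t_j)/b_j)$. The $\pi_j,G_j,t_j,b_j$ are nonrandom and may depend on $n$, subject to

$$\eta\,1_{[-\eta,\eta]}\le G_j\le1_{[-1,1]},\qquad|t_j|+b_j\le1,\qquad b_j\ge n^{-1}\log^2n.$$

Then there are regression functions $m_n\in\{u^2,u^3\}$ and densities $f_n\propto\exp(z_1u+z_2u^2)$ on $[-1,1]$, with $z=z(n)\in[0,1]^2$, for which the conditional mean squared error of $\tilde m(0)$ is at least $cn^{-8/9}$ with probability tending to one. The constant $c>0$ depends only on $\eta$ and $\sigma$.

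By Lemma 1, the estimator of Theorem 1 attains this rate uniformly over the same family.

**Remark 1.** The freedom to choose the shape of the kernels matters in Theorem 3. The coefficients $B_\iota$ are also defined for a normal kernel $K$ with mean $t$ and covariance $\Sigma$. Put $b^2=\Sigma_{11}$. The residual of $u_1^{p+1}$ is a Hermite polynomial, so

$$L_{e^{zu_1}K}(u_1^{p+1})=-b^{p+1}\mathrm{He}_{p+1}\{-(t_1+zb^2)/b\}.$$

The $(p+1)$th derivative in $z$ is $(-1)^p(p+1)!\,b^{2p+2}$, whose sign is fixed. Convex combinations with normal kernels therefore have order at most $2p+2$, in every dimension.

**Remark 2.** The estimator of Mun and Kim (2006) gives five shifted local constant fits weights proportional to $-\lambda,2\lambda,1,2\lambda,-\lambda$, so it is not of the form (1). Its bias is nevertheless of order $h^2$ in general. If $m(u)=u$ and $f(u)\propto e^u$ near $x$, the population value of the fit centred at $t$ is $t+\kappa_2h^2+O(h^4)$, and the combination retains the term $\kappa_2h^2$. Their $h^4$ conclusion thus needs the further condition $m'(x)f'(x)=0$.

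## 4. Concluding Remarks

At an interior point, the highest order of a fixed convex combination is determined by the number of parameters in the local model. It is two for one parameter, four for two, and unbounded for three or more. The skewed estimator of Choi and Hall is therefore of the best possible order for one covariate, while for two covariates averages of planes have no best order.

These results are asymptotic. Theorem 3 is proved by separation of convex sets. It gives no lower bound on the size of the balls, and part (ii) gives no bound on the number of terms. We do not claim that these combinations behave well in small or sparse samples. Theorems 2 and 4 do not cover weights that depend on the data.

It would be useful to know whether convex windows suffice in Theorem 3(a), and whether the bound of Remark 1 holds for the shifts and rescalings of every symmetric kernel.

## Appendix

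### A.1. Proof of Lemma 1

Put $f_h(u)=f(x+hu)$ and $\rho(u)=m(x+hu)-\sum_{|\alpha|\le p}m_\alpha h^{|\alpha|}u^\alpha$. Then $\rho=O(h^{p+1})$ on the supports of the kernels. For one kernel $K$, let $\hat T=(nh^d)^{-1}\sum_iK(U_i)v(U_i)\rho(U_i)$. We have $E\hat S_K=S_{f_hK}$ and $E\hat T=\int v\rho f_hK$. The entries of $\hat S_K$ have variances $O\{(nh^d)^{-1}\}$, and those of $\hat T$ have variances $O\{h^{2p+2}(nh^d)^{-1}\}$.

By Bernstein's inequality, outside an event of probability $O(e^{-cnh^d})$ all the matrices $\hat S_{K_j}$ have eigenvalues bounded away from zero. The conditional bias of $\hat m_K(x)$ is then $e_1^\top\hat S_K^{-1}\hat T$. On this good event it differs from $L_{f_hK}(\rho)$ by a quantity with second moment $O\{h^{2p+2}(nh^d)^{-1}\}$.

Replacing $\rho$ by $\sum_{p<|\alpha|<\beta}m_\alpha h^{|\alpha|}u^\alpha$ changes $L_{f_hK}(\rho)$ by $O(h^\beta)$. Replacing $\log f_h$ by its approximating polynomial changes it by $O(h^{\beta-p-1}h^{p+1})$. The constant term of that polynomial has no effect on $L$. Now apply Taylor's formula to the smooth function $z\mapsto L_{\exp(\sum z_\gamma u^\gamma)K}(u^\alpha)$, and substitute $z_\gamma=\phi_\gamma h^{|\gamma|}$. This gives (2).

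On the good event the conditional variance is

$$\frac{\sigma^2}{(nh^d)^2}\sum_i\Big\{\sum_j\pi_jK_j(U_i)e_1^\top\hat S_{K_j}^{-1}v(U_i)\Big\}^2.$$

Since $\hat S_{K_j}\to f(x)S_{K_j}$ in probability, (3) follows. The expectation of this expression over the good event is $O\{(nh^d)^{-1}\}$. Off that event, the safeguard bounds the weight of each observation by $O(n)$. The contribution to the mean squared error is thus $O(n^4e^{-cnh^d})$, which is negligible. All the bounds are uniform for given smoothness constants. ∎

### A.2. Proof of Theorem 2

Every combination has order at least $p+1$, and the unbounded entries follow from Theorem 3(i).

Let $p=0$. Then $L_K(u_1^2)>0$ for every kernel, so the order is at most two. A symmetric kernel attains two. In the half-space $L_K(u_1)>0$, so the order is one.

Let $d=1$ and let $K$ vanish outside $(0,\infty)$. The residual of $u^{p+1}$ is the monic orthogonal polynomial of degree $p+1$ for $K$, whose zeros are all positive. Hence $L_K(u^{p+1})$ has sign $(-1)^p$, and the order is $p+1$.

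In view of Theorem 1, it remains to prove (4). Let $R_k$ be the residual of $u^k$ from its least squares line under $\mu$. Differentiating the normal equations gives

$$\frac{\partial}{\partial z}L_{e^{z\psi}\mu}(u^k)\Big|_{z=0}=L_\mu(\psi R_k).$$

The left side of (4) is therefore $L_\mu(F)$ with $F=u^2R_2-uR_3$. Residuals are orthogonal to $1$ and $u$, so

$$\int F\,d\mu=\int R_2^2\,d\mu,\qquad\int uF\,d\mu=\int R_3R_2\,d\mu-\int R_2R_3\,d\mu=0.$$

Finally, $L_\mu(F)=(s_2\int F\,d\mu-s_1\int uF\,d\mu)/(s_2-s_1^2)$, which gives (4). ∎

### A.3. Two lemmas

For a real vector $\theta=(\theta_\iota)_{|\iota|\le r}$, put

$$Q(\mu)=\sum_\iota\theta_\iota B_\iota(\mu),\qquad q_\Gamma(u)=\sum_\alpha\theta_{\alpha,\Gamma}u^\alpha.$$

Each $q_\Gamma$ contains only monomials of degree greater than $p$. For a probability measure $\nu$, let $\mathrm{cum}_\nu(g;\Gamma)$ be the joint cumulant of $g,u^{\gamma_1},\dots,u^{\gamma_k}$ under $\nu$. For $\Gamma=\emptyset$ it is the mean of $g$.

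**Lemma 2.** Suppose that $Q(K)\ge c_0$ for all $K\in\mathcal K(\Omega)$. Let $Z\subset\Omega$ be a set of $D-1$ points such that the members of $\mathcal P$ vanishing on $Z$ are exactly the multiples of one polynomial $\ell\neq0$. Let $J$ be a linear map sending each function on $Z$ to a member of $\mathcal P$ that interpolates it, and put $g_\Gamma=(q_\Gamma-Jq_\Gamma)/\ell$. Then

$$Jq_\emptyset(0)+\ell(0)\sum_\Gamma\mathrm{cum}_\nu(g_\Gamma;\Gamma)\ge c_0 \tag{7}$$

for every finitely supported probability measure $\nu$ on $\Omega\cap\{\ell\ne0\}$.

*Proof.* Each $B_\iota(\mu)$ is a rational function of finitely many moments of $\mu$, with a power of $\det S_\mu$ as denominator. It is unchanged when $\mu$ is multiplied by a constant. Take balls of radii $\delta w_i^{1/d}$ about points $x_i$ and let $\delta\to0$. This shows that $Q(\mu)\ge c_0$ for every finitely supported $\mu=\sum w_i\delta_{x_i}$ in $\Omega$ with $S_\mu$ nonsingular.

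Apply this to $\mu_M=M\sum_{y\in Z}\delta_y+\ell^{-2}\nu$. Let $\psi=\sum z_iu^{\gamma_i}$, and consider the least squares polynomial $P$ of a function $q$ under $e^\psi\mu_M$. Write the normal equations against $\ell$ and the $D-1$ polynomials $J1_{\{y\}}$, $y\in Z$, and divide the latter equations by $M$. The resulting linear system depends smoothly on $(1/M,z)$. At $1/M=0$ it reads

$$P=q\text{ on }Z,\qquad\int(q-P)\ell^{-1}e^\psi d\nu=0.$$

This system is nonsingular, with solution

$$P=Jq+\ell\,\frac{\int\ell^{-1}(q-Jq)e^\psi d\nu}{\int e^\psi d\nu}.$$

So $L_{e^\psi\mu_M}(q)$ converges to this $P(0)$ as $M\to\infty$, together with all derivatives in $z$. The mixed derivative $\partial^k/\partial z_1\cdots\partial z_k$ of the ratio at $z=0$ is $\mathrm{cum}_\nu((q-Jq)/\ell;\Gamma)$. Taking $q=q_\Gamma$ and summing gives (7). ∎

For a signed measure $\tau$, write $\tau(g)=\int g\,d\tau$ and $\tau^\Gamma=\prod_i\tau(u^{\gamma_i})$. Write $\#\Gamma$ for the length of $\Gamma$.

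**Lemma 3.** Let $g_\Gamma$, $\#\Gamma\le k$, be finitely many functions on a set $\mathcal S\subset\mathbb R^d$. Suppose that $\sum_\Gamma\mathrm{cum}_\nu(g_\Gamma;\Gamma)$ has the same value for all finitely supported probability measures $\nu$ on $\mathcal S$. Then

$$\sum_{\#\Gamma=k}\tau(g_\Gamma)\,\tau^\Gamma=0$$

for every finitely supported signed measure $\tau$ on $\mathcal S$ of total mass zero.

*Proof.* Choose $\nu$ with positive mass at every atom of $\tau$. Then $\nu+s\tau$ is a probability measure for small $|s|$, and the sum evaluated at $\nu+s\tau$ is a polynomial in $s$. In the formula for cumulants in terms of moments, only the partition of $k+1$ variables into singletons contributes to $s^{k+1}$. The coefficient of $s^{k+1}$ is therefore $(-1)^kk!$ times the displayed sum, and it must vanish. ∎

### A.4. Proof of Theorem 3(i)

A convex proper subset of a Euclidean space lies in a closed half-space. It is thus enough to show that no $Q$ with $\theta\ne0$ is bounded below on $\mathcal K(\Omega)$. Suppose that $\theta\ne0$ and $Q\ge c_0$.

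*Case (a).* Let $k$ be the greatest length of a list with $q_\Gamma\ne0$. Fix an open ball $\mathcal B\subset\Omega$ and a unit vector $e$. Choose distinct nonzero numbers $a_1,\dots,a_p$ such that each hyperplane $\{e\cdot u=a_i\}$ meets $\mathcal B$, and put

$$\ell(u)=\prod_{i=1}^p(e\cdot u-a_i). \tag{8}$$

Then $\ell(0)\ne0$. A member of $\mathcal P$ that vanishes on $\mathcal B\cap\{\ell=0\}$ is divisible by each factor of $\ell$, so it is a multiple of $\ell$. The evaluations at points of $\mathcal B\cap\{\ell=0\}$ therefore span a space of dimension $D-1$, and this set contains a set $Z$ as in Lemma 2.

Fix $y\in\mathcal B$ with $e\cdot y=a_1$, and put

$$\rho_\Gamma=(q_\Gamma-Jq_\Gamma)(y),\qquad\mathcal S=\{y\}\cup(\mathcal B\cap\{\ell\ne0\}).$$

Given a finitely supported probability measure $\nu$ on $\mathcal S$, move its mass at $y$ to $y_t=y+te$, where $t\ne0$ is small. Apply (7) and multiply by $|\ell(y_t)|$. As $t\to0$, the function $\ell(y_t)g_\Gamma$ tends to $\rho_\Gamma$ at the moving atom and to zero at the others. Since $\ell(y_t)$ changes sign at $t=0$, the two one-sided limits give

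$$\sum_\Gamma\mathrm{cum}_\nu(\rho_\Gamma1_{\{y\}};\Gamma)=0.$$

Lemma 3 now gives $\tau(\{y\})\sum_{\#\Gamma=k}\rho_\Gamma\tau^\Gamma=0$.

Monomials are linearly independent on the open set $\mathcal B\cap\{\ell\ne0\}$. We can therefore take $\tau(\{y\})=1$ and total mass zero, and still give the moments $\tau(u^\gamma)$, $1\le|\gamma|\le r$, arbitrary values. Distinct lists give distinct monomials $\tau^\Gamma$ in these moments. Hence $\rho_\Gamma=0$ whenever $\#\Gamma=k$.

Take such a $\Gamma$ with $q_\Gamma\ne0$. As $y$ varies, we find that $q_\Gamma$ agrees with a polynomial of degree at most $p$ on the hyperplane $\{e\cdot u=a_1\}$. The highest homogeneous part of $q_\Gamma$ has degree greater than $p$, so it vanishes on $e^\perp$. Since $d\ge2$, every vector is orthogonal to some unit vector $e$. That homogeneous part is thus zero, a contradiction.

*Case (b).* Replacing $K(u)$ by $K(u/s)$ multiplies $B_\iota$ by $s^{|\iota|}$. Letting $s\to\infty$ shows that the part of $Q$ with the largest $|\iota|$ among its nonzero coefficients is nonnegative. We replace $Q$ by that part, and so assume $c_0=0$. Again let $k$ be the greatest length of a list with $q_\Gamma\ne0$.

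Take $Z=\{b,a_1,\dots,a_{p-1}\}$, where the $a_i$ are distinct and nonzero and $b$ is near zero. Let $\ell(u)=(u-b)\prod_i(u-a_i)$, and let $J$ be Lagrange interpolation of degree $p-1$. Then $g_\Gamma(u)$ is the divided difference $q_\Gamma[b,a_1,\dots,a_{p-1},u]$, which is a polynomial in all its arguments. Since $q_\emptyset(0)=0$, inequality (7) becomes

$$\ell(0)\Big\{\sum_\Gamma\mathrm{cum}_\nu(g_\Gamma;\Gamma)-g_\emptyset(0)\Big\}\ge0.$$

Let $\nu$ avoid $0$ and the $a_i$. The factor $\ell(0)$ changes sign at $b=0$, so the expression in braces vanishes there. By continuity, it vanishes at $b=0$ for all $a_i$ and all finitely supported $\nu$ on $\mathbb R$.

Because $p\ge2$, the point $a_1$ is available. Put $a_1=s$ and set the other $a_i$ equal to zero. The divided difference of $u^\alpha$ is then $\sum_{j=0}^{\alpha-p}s^ju^{\alpha-p-j}$, and Lemma 3 gives

$$\sum_{\#\Gamma=k}\sum_\alpha\theta_{\alpha,\Gamma}\,\tau^\Gamma\sum_{j=0}^{\alpha-p}s^j\tau(u^{\alpha-p-j})=0\quad\text{for all }s.$$

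Let $\bar\alpha$ be the largest degree of a nonzero $q_\Gamma$ with $\#\Gamma=k$. Since $\tau(1)=0$, the coefficient of $s^{\bar\alpha-p-1}$ is

$$\tau(u)\sum_{\#\Gamma=k}\theta_{\bar\alpha,\Gamma}\tau^\Gamma.$$

The moments of $\tau$ of orders $1,\dots,r$ are arbitrary, so all these $\theta_{\bar\alpha,\Gamma}$ vanish. This contradicts the choice of $\bar\alpha$. ∎

### A.5. Proof of Theorem 3(ii)

Write $B(K)=(B_\iota(K))_{|\iota|\le r}$, and let $B^*$ be the vector prescribed in (6). Let $\mathcal C$ be the convex hull of the pairs $(B(K),W_K)$, $K\in\mathcal K(\Omega)$, in the product of a Euclidean space and $L^2(\Omega)$.

*Step 1: approximation suffices.* By part (i), there are finitely many kernels whose vectors $B(K)$ have a convex hull containing the closed unit ball about $B^*$. Suppose that $(B',W')\in\mathcal C$ is within $\delta$ of $(B^*,W)$. From those kernels form a pair $(B'',W'')\in\mathcal C$ with

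$$B''=B^*-(B'-B^*)/\delta.$$

The norm of $W''$ is bounded independently of $\delta$. Mix the two pairs with weights $1/(1+\delta)$ and $\delta/(1+\delta)$. The result has coefficient vector exactly $B^*$, and its equivalent kernel is within $O(\delta)$ of $W$. It is therefore enough to show that $(B^*,W)$ lies in the closure of $\mathcal C$.

*Step 2: separation.* If it does not, there are a vector $\theta$, a function $g\in L^2(\Omega)$ and a number $c_0$ such that

$$Q(K)+\int W_Kg\ \ge\ c_0\ >\ \int W(q_\emptyset+g)\qquad\text{for all }K\in\mathcal K(\Omega).$$

Put $G=g+q_\emptyset-c_0$. Since $\int W=1$, we have $\int WG<0$.

Call $\mathbf x=(x_1,\dots,x_D)$ unisolvent if interpolation from $\mathcal P$ at these points is unique. Let $I_{\mathbf x}(G)$ denote the value at $0$ of the interpolant of $G$. Take for $K$ the indicator of equal balls about the $x_i$, and let their radius tend to zero. Interpolation does not depend on weights, so $B_{\alpha,\Gamma}(K)\to0$ for $\Gamma\ne\emptyset$. If the $x_i$ are Lebesgue points of $g$, then $\int W_KG\to I_{\mathbf x}(G)$. Hence

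$$I_{\mathbf x}(G)\ge0\quad\text{for every unisolvent tuple of Lebesgue points in }\Omega. \tag{9}$$

We show that (9) implies $\int WG\ge0$, which is the required contradiction.

*Step 3: case (a).* Let $\mathcal B$ be an open ball whose closure lies in $\Omega\setminus\{0\}$. Let $A$ be a random $d\times d$ matrix with a smooth density supported within a small distance $\delta$ of the identity. Put $G_\delta(u)=E\,G(Au)$. For $u\ne0$, the vector $Au$ has a density that is jointly smooth in $u$ and its argument. So $G_\delta$ is smooth on $\mathcal B$. Also $G_\delta\to G$ in $L^2(\mathcal B)$ as $\delta\to0$.

Invertible linear maps preserve $\mathcal P$ and the origin, and each $Ax_i$ is almost surely a Lebesgue point. Thus (9) gives $I_{\mathbf x}(G_\delta)\ge0$ for every unisolvent tuple in $\mathcal B$. With $\ell$ as in (8), and $Z$, $y$, $y_t$ as in A.4, the tuple $Z\cup\{y_t\}$ gives

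$$JG_\delta(0)+\ell(0)\,\frac{(G_\delta-JG_\delta)(y_t)}{\ell(y_t)}\ge0.$$

Letting $t\to0$ from both sides shows that $G_\delta(y)=JG_\delta(y)$. So within $\mathcal B$, the function $G_\delta$ is a polynomial of degree at most $p$ on every hyperplane that misses the origin.

Every line missing the origin lies in such a hyperplane. Hence $\partial_w^{p+1}G_\delta(y)=0$ for all directions $w$ not parallel to $y$, and by continuity for all $w$. It follows that $G_\delta\in\mathcal P$ on $\mathcal B$, and the same is true of $G$ almost everywhere on $\mathcal B$. As $\Omega\setminus\{0\}$ is connected, $G$ equals a single $P\in\mathcal P$ almost everywhere on $\Omega$. Then $\int WG=P(0)$, which is nonnegative by (9).

*Step 4: case (b).* Call a point good if it is a Lebesgue point at which $|g|\le1$. The other points form a set of finite measure. For any finite set of nonzero numbers $x_i$, there are therefore arbitrarily large $R$ for which all the $Rx_i$ are good.

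Suppose that $q_\emptyset\ne0$, and let $\alpha>p$ be its degree. Along such $R$,

$$R^{-\alpha}I_{R\mathbf x}(G)\to\theta_{\alpha,\emptyset}I_{\mathbf x}(u^\alpha)=\theta_{\alpha,\emptyset}(-1)^px_1\cdots x_{p+1}\,\omega(\mathbf x),$$

where $\omega$ is the sum of all monomials of degree $\alpha-p-1$. Take $x_2,\dots,x_{p+1}$ positive and $x_1$ near zero. The limit can then have either sign, contrary to (9). Hence $q_\emptyset=0$.

Now apply (9) at $a,b,R,2R,\dots,(p-1)R$, where $a<b$ are nonzero Lebesgue points and the remaining points are good. The Lagrange weights of the distant points are $O(R^{-2})$. With $\psi(u)=G(u)/u$, the limit as $R\to\infty$ is

$$\frac{bG(a)-aG(b)}{b-a}=\frac{ab\{\psi(a)-\psi(b)\}}{b-a}\ge0.$$

So, outside a null set, $\psi$ is nonincreasing on each half-line. Moreover, there is a constant $c_1$ with $\psi\le c_1$ on the negative half-line and $\psi\ge c_1$ on the positive one. Consequently $|\psi-c_1|$ is nonincreasing in $|u|$ on each half-line. Since $\int uW=0$,

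$$\int WG=\int|u|\,W(u)\,|\psi(u)-c_1|\,du.$$

This integral converges absolutely. Decompose $|\psi-c_1|$ into the indicators of its upper level sets on each half-line. The integral becomes a mixture of the quantities $\int_0^suW(u)\,du$, $-\infty\le s\le\infty$, and is nonnegative by (5). ∎

### A.6. Proof of the Corollary

Take $\Omega=\mathbb R^d$ at an interior point. At a boundary point, take the cone translated to the origin. Part (i) follows from Theorem 3(i), with all coefficients zero and $r\ge\beta$, and from Lemma 1.

For part (ii), apply Theorem 3(ii) with $r=p'+1$ to the equivalent kernel $W$ of the degree $p'$ estimator, and use (2) and (3). Only condition (5), for $d=1$, needs checking. We use Sonin's argument (Szegő, 1975, Chapter VII).

By the Christoffel–Darboux formula, $uW(u)=K(u)P(u)$. Here $P$ is a multiple of an odd orthogonal polynomial for $K$, and $P'(0)=W(0)>0$. Put $y=(1-u^2)^{a+1}P'$. The differential equation for $P$ is $y'=-\Lambda KP$ for some $\Lambda>0$, so

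$$\int_0^suW(u)\,du=\{y(0)-y(s)\}/\Lambda\qquad(|s|\le1).$$

The function $y^2+\Lambda(1-u^2)^{2a+1}P^2$ has derivative $-2(2a+1)\Lambda u(1-u^2)^{2a}P^2$. Its maximum is therefore its value $y(0)^2$ at zero. Hence $|y(s)|\le y(0)$, and (5) follows. ∎

### A.7. Proof of Theorem 4

Constants below depend only on $\eta$. Put

$$H^2=\sum_j\pi_j(b_j^2+t_j^2)\le1.$$

For $z\in[0,1]^2$, let $\mu_{j,z}$ be the probability measure with density proportional to $e^{z_1u+z_2u^2}G_j((u-t_j)/b_j)$. Write $L_{j,z}$ for $L_{\mu_{j,z}}$, and $\hat L_j$ for the corresponding sample functional. In the variable $w=(u-t_j)/b_j$, the measure $\mu_{j,z}$ is supported in $[-1,1]$ and has density at least $c$ on $[-\eta,\eta]$.

*Step 1: bounds for one fit.* Let $\mathcal E$ be the event that every interval $I\subset[-1,1]$ of length at least $\eta\log^2n/(2n)$ contains between $cn|I|$ and $Cn|I|$ design points. Chernoff bounds on a grid of cells show that $P(\mathcal E)\to1$ uniformly in $z$.

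On $\mathcal E$, each of the ranges $-\eta\le w\le-\eta/2$ and $\eta/2\le w\le\eta$ contains at least $cnb_j$ points. So for every $j$ the sample moment matrix of $(1,w)$, weighted by $G_j$ and divided by $nb_j$, has eigenvalues between two positive constants. The same is true of its expectation.

Let $g\in C^2[-1,1]$. Its tangent line at $t_j$ is reproduced by the fit, and the remainder is at most $\|g''\|_\infty b_j^2$ on the window. The fit is evaluated at $w=-t_j/b_j$. Thus both $L=L_{j,z}$ and, on $\mathcal E$, $L=\hat L_j$ satisfy

$$|L(g)-g(t_j)+t_jg'(t_j)|\le C\|g''\|_\infty b_j(b_j+|t_j|). \tag{10}$$

The variance bounds used in A.1, applied to the same remainder, give

$$E\{|\hat L_j(g)-L_{j,z}(g)|1_{\mathcal E}\}\le C\|g''\|_\infty\frac{b_j(b_j+|t_j|)}{(nb_j)^{1/2}}\le C\|g''\|_\infty n^{-1/2}(b_j^2+t_j^2)^{3/4}. \tag{11}$$

*Step 2: the population bias.* For $k=2,3$ put $A_k(z)=\sum_j\pi_jL_{j,z}(u^k)$, and let $A=\max_{k,z}|A_k(z)|$.

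For $\mu_{j,z}$ we have $\int R_2^2\,d\mu_{j,z}\ge cb_j^4$ and $s_2/(s_2-s_1^2)\ge1$. Identity (4), applied to these measures, gives

$$\frac{\partial A_2}{\partial z_2}-\frac{\partial A_3}{\partial z_1}\ge c\sum_j\pi_jb_j^4.$$

The integral of the left side over $[0,1]^2$ is at most $4A$. By the Cauchy–Schwarz inequality, $\sum_j\pi_jb_j^2\le CA^{1/2}$.

By (10), $L_{j,z}(u^2)\le-t_j^2/2+Cb_j^2$, and so $\sum_j\pi_jt_j^2\le2A+CA^{1/2}$. Since $H\le1$, these two bounds give

$$A\ge cH^4. \tag{12}$$

*Step 3: the case $H\ge n^{-1/9}$.* Choose $k$ and $z$ attaining $A$, and let $m_n=u^k$. By (11) and Jensen's inequality, the conditional bias differs from $A_k(z)$ by

$$O_p(n^{-1/2}H^{3/2})=O_p(n^{-2/9}H^4).$$

By (12), its square is at least $cH^8\ge cn^{-8/9}$ with probability tending to one.

*Step 4: the case $H<n^{-1/9}$.* Take any $k$ and $z$. On $\mathcal E$, write $\tilde m(0)=\sum_iV_iY_i$. Fix a $C^2$ function $\chi$ with $0\le\chi\le1$, $\chi(0)=1$ and support in $[-1,1]$. Let $g(u)=\chi(u/(MH))$, where $M\ge1$. By (10) and Taylor's formula,

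$$|\hat L_j(g)-1|\le C(b_j^2+t_j^2)/(MH)^2.$$

Hence $\sum_iV_ig(X_i)\ge1-C/M^2\ge1/2$ for a large constant $M$.

Since $H\ge n^{-1}\log^2n$, on $\mathcal E$ at most $CnH$ design points lie in the support of $g$. By the Cauchy–Schwarz inequality, the conditional variance satisfies

$$\sigma^2\sum_iV_i^2\ge\frac{c\sigma^2}{nH}\ge c\sigma^2n^{-8/9}.\qquad∎$$
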